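# On Failure Rates of Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural encodings for graph Transformers are usually compared by exhibiting a pair of graphs that one encoding separates and another does not. Such examples do not tell us how many graphs a model misses. We determine this number asymptotically.

The Weisfeiler-Lehman (WL) test fails to identify a fraction $(32/3+o(1))\,n^6 2^{-3n}$ of the graphs on $n$ nodes, which is a sharp form of the Babai–Erdős–Selkow theorem. Global attention with the shortest path distance (*SPD*) encoding has the same failure rate, including the leading constant. The shortest path induced subgraph (*SPIS*) encoding lowers the rate to $(8704/5+o(1))\,n^{10}2^{-5n}$. No encoding computed from shortest path induced subgraphs can raise the exponent from $5$ to $5.05$. We also obtain a formula of this shape at every level of the WL hierarchy.

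On primitive strongly regular graphs with $N$ nodes and fixed smallest eigenvalue $-m\le-3$, *SPD* and 3-WL fail completely. We prove that *SPIS* fails on only an $e^{-\Omega(N)}$ fraction after $O(\log^*N)$ iterations. This rate is optimal for the graphs of Steiner triple systems.

## 1 Introduction

The expressive power of message-passing graph neural networks is measured by the WL test [24]. Graph Transformers replace neighborhood aggregation with global attention, and they see the graph through a structural encoding. Zhu et al. [27] introduced the SEG-WL test as the corresponding measure. They proved that the *SPD* encoding of Graphormer [25] is strictly stronger than WL, and that their *SPIS* encoding is strictly stronger than *SPD*.

Each of these separations rests on one pair of graphs, but their experiments suggest much larger differences. On connected graphs with eight nodes, the three tests leave 312, 186 and 0 pairs unresolved. On 20,461 pairs of strongly regular graphs, WL and *SPD* resolve none, while *SPIS* resolves all but 18. This raises two questions: *How many graphs does a graph Transformer fail to identify? How much can a better shortest-path-based encoding reduce this number?*

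Our key to the first question is the **core** of a graph, the set of nodes that WL does not single out. Almost every failure has a core of bounded size, so the failure rate is decided by a finite list of smallest obstructions. For WL and *SPD*, the dominant obstruction is three pairs of nodes joined in a triangle. For *SPIS*, it is five pairs joined in a pentagon. Thus *SPD* repairs a vanishing fraction of the failures of WL, and *SPIS* repairs all but an exponentially small fraction.

The core of a strongly regular graph is the whole graph, so these graphs need a different argument. We show that if the refinement stalls, the underlying block design satisfies a large bilinear system, and that very few designs do.

**Contributions.**

- We give asymptotic formulas for the failure rates of WL, *SPD* and *SPIS* (Section 4, Theorem 1).
- We show that the exponent of *SPIS* is within one percent of the best possible for shortest-path-based encodings (Theorem 2).
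- We prove that $k$-WL has a formula of the same shape, with an integer exponent $\Theta(k)$ (Theorem 3).
- We prove an exponentially small failure rate for *SPIS* on strongly regular graphs, with a matching lower bound for Steiner triple systems (Section 5, Theorem 4).

## 2 Related Work

### 2.1 WL Test and Random Graphs

**Failure rates.** Babai, Erdős and Selkow [3] proved that WL identifies almost all graphs. Babai and Kučera [4] made the failure probability exponentially small, and our Lemma 1 is in the spirit of their analysis. To our knowledge, no asymptotic formula was known, even for WL. Isaev et al. [11] treat random regular graphs.

**Obstructions.** The graphs identified by WL are characterized in [1, 14]. The small WL obstructions below are special cases of that characterization. Cai, Fürer and Immerman [6] constructed obstructions for every $k$-WL.

**Strongly regular graphs.** Their worst-case WL dimension is $\Theta(\log N)$ [23], so every fixed level of the hierarchy has failures among them. Gill, Mammoliti and Wanless [10] canonically label Latin squares in average polynomial time by a different algorithm. Our concern is the exponential rate of failure.

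Our proof borrows several methods: counting exceptional designs [2], the entropy method for designs [17], comparison with a random greedy process [15], decoupling [8], and the 4-cycle criterion for quasirandomness [7].

### 2.2 Graph Transformers

The SEG-WL test bounds every graph Transformer that uses a given encoding [27]. Closely related tests were studied by Zhang et al. [26] and Black et al. [5], and suitable attention layers attain them [5, 22, 26]. These works compare encodings by inclusion and by separating examples. We compare them by counting.

## 3 Preliminaries

**Structural Encodings.** Graphs are simple and have no input features. A relative encoding $f$ assigns an isomorphism-invariant value to each ordered pair of nodes. Starting from constant labels, $f$-SEG-WL computes
$$g_{t+1}(u)=\Phi\big(\{\!\{(g_t(v),f(u,v)):v\in V\}\!\}\big),$$
where $\Phi$ is injective. It distinguishes two graphs if their label multisets differ at some iteration.

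Let $I(u,v)$ be the subgraph induced by the nodes on shortest $u$–$v$ paths. The *SPD* value of $(u,v)$ is their distance. The *SPIS* value consists of the distance and the numbers of nodes and edges of $I(u,v)$. We call an encoding **geodesic** if it depends only on the isomorphism type of $I(u,v)$ with $u$ and $v$ marked.

For distinct non-adjacent nodes, the *SPIS* value determines the number $\mathrm{cn}(u,v)$ of common neighbors and the number $\mathrm{ce}(u,v)$ of edges among them. At distance two it contains nothing else.

We use two facts from [27]. The *SPD* and *SPIS* labels determine the WL labels. On graphs of diameter two, *SPD*-SEG-WL is equivalent to WL.

**Failure Rates.** A test *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph. Its failure rate $F(n)$ is the fraction of the $2^{\binom n2}$ graphs on $\{1,\dots,n\}$ that it does not identify. We number the hierarchy so that $k$-WL corresponds to counting logic with $k$ variables. Thus WL is equivalent to 2-WL.

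## 4 Failure Rates on All Graphs

**Theorem 1.** *As $n\to\infty$,*
$$F_{\mathrm{WL}}(n)\sim F_{\mathit{SPD}}(n)\sim\frac{32}{3}\,n^6\,2^{-3n},\qquad F_{\mathit{SPIS}}(n)\sim\frac{8704}{5}\,n^{10}\,2^{-5n}.$$

### 4.1 From Graphs to Cores

A partition is *equitable* if nodes of the same class have equally many neighbors in each class. The stable WL partition is the coarsest equitable partition. The **defect** of $G$ is $n$ minus the number of its classes. The **core** is the subgraph induced by the non-singleton classes, together with this partition. Each singleton is adjacent to all or none of each class.

A **variant** of $G$ is a graph on the same nodes in which this partition is equitable with the same neighbor counts. It differs from $G$ only inside the core and has the same WL labels. Up to isomorphism, the variants are exactly the graphs that WL does not distinguish from $G$. Every isomorphism between variants preserves each class.

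**Lemma 1.** *Fix $D\ge1$. A uniformly random graph has defect at least $D$ with probability $O(n^{2D}2^{-Dn})$. Cores that do not consist of exactly $D$ classes of size two contribute only $O(n^{2D-1}2^{-Dn})$.*

*Proof.* There are at most $n^{2d}$ partitions with $K=n-d$ classes. Fix one. For two classes, the $s$ nodes of the larger have equally many neighbors in the other with probability at most $2^{-(s-1)}$. These events are independent over pairs of classes.

There are at least $n-2d$ singletons, so the partition is equitable with probability at most $2^{-d(n-2d)}$. Using all pairs of classes, and bounding a maximum below by an average, gives the second bound $2^{-d(K-1)/2}$.

The first bound gives both estimates for $d=D$, because a partition not made of pairs has at most $2D-1$ non-singleton nodes. It also shows that the range $D<d\le n/4$ contributes $O(n^{2D+2}2^{-(D+1)n})$. By the second bound, the range $d>n/4$, $K\ge\log^2n$ contributes $2^{-\Omega(n\log^2n)}$.

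There remain at most $(\log^2n)^n$ partitions, each with a class $C$ of size at least $n/\log^2n$.

- If $|C|\le n/2$, at least $n/2-K$ nodes outside $C$ must have as many neighbors in $C$ as the first node of their class.
- If $|C|>n/2$, split $C$ into halves and condition on the edges inside the first half. All nodes of that half must have equal degree in $C$.

In either case, $\Omega(n)$ independent binomial variables must take prescribed values, and each does so with probability $O(|C|^{-1/2})$. The total contribution is $n^{-\Omega(n)}$. ∎

Fix a graph $H$ on $s$ of the $n$ nodes, with an equitable partition into $s-d$ non-singleton classes. An *extension* of $H$ is a graph that induces $H$ and in which every other node is adjacent to all or none of each class. Extensions form a fraction
$$2^{-\binom s2-d(n-s)}\tag{1}$$
of all graphs.

For classes $A,C,X$ of $H$, let $w(A,C,X)$ count the outside nodes adjacent to all three. Call an extension **typical** if:

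1. its core is $H$ with the given partition;
2. any two nodes have a common neighbor outside $H$;
3. $|w(A,C,X)-w(A,C,Y)|>\binom s2$ for all distinct classes $A,C,X,Y$.

**Lemma 2.** *All but an $o(1)$ fraction of the extensions of a fixed $H$ are typical.*

*Proof.* The given classes and the outside singletons form an equitable partition. If condition 1 fails, the defect therefore exceeds $d$. By Lemma 1 and (1), this has conditional probability $n^{O(1)}2^{-n}$. Condition 2 follows from a union bound. Each difference in condition 3 is a sum of $n-s$ independent copies of a non-constant variable, so it lies in a fixed interval with probability $o(1)$. ∎

### 4.2 The Smallest Obstructions

Suppose that all classes of the core have size two, and call them *pairs*. Two pairs are joined by no edges, by all four edges, or by a perfect matching. We call them *empty*, *complete* or *linked* accordingly. The linked pairs define the **link graph**.

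Name the nodes of each pair $+$ and $-$. Give a link the sign $+1$ if it matches equal names, and $-1$ otherwise. Variants are obtained by changing signs, and renaming a pair reverses all signs at that pair. Hence two variants are isomorphic exactly when every cycle of the link graph has the same sign product in both.

Swapping the nodes of all pairs at once is an automorphism. We call it the *global swap*.

The *profile* of two classes $X,Y$ is the multiset of encoding values on $X\times Y$. Variants that *SPIS*-SEG-WL does not distinguish have equal profiles, since its labels determine the WL classes. For cores made of pairs, the converse holds for every encoding. Indeed, the global swap is transitive on each class, so equal profiles give equal labels by induction.

**Lemma 3.** *SPIS-SEG-WL identifies every graph of defect at most four. It also identifies every typical graph whose core consists of five pairs with a link graph other than the 5-cycle.*

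*Proof.* Let $G'$ be a variant of $G$ with the same profiles. We show that $G'\cong G$.

*Cores with a larger class.* The possible class sizes are
$$(3),\ (3,2),\ (4),\ (3,2,2),\ (3,3),\ (4,2),\ (5).$$
A regular graph on at most five nodes is determined by its degree, and on at most three nodes it is empty or complete. Classes of sizes two and three are joined by all edges or none. Two classes of size three may also be joined by a perfect matching or its complement.

So all variants are isomorphic, except possibly for classes $\{a,a'\}$ and $D$ with $|D|=4$, where $a$ and $a'$ split $D$ into two halves. The variant is then determined by whether the halves are edges. For $v\in D$ not adjacent to $a$, this choice changes $\mathrm{cn}(a,v)$ by one, so the profile determines it.

Now suppose that the core consists of at most five pairs. Call a cycle of the link graph *changed* if its sign differs in $G$ and $G'$. Splitting along chords, it suffices to exclude changed triangles and changed induced 4-cycles.

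*Triangles.* Let $AB$ be a link, with $a\in A$ and $b\in B$ non-adjacent. Then $\mathrm{cn}(a,b)$ is the number of negative triangles on $AB$, plus a term that is the same in all variants. So we know the number of negative triangles on any two pairs.

Add isolated pairs to the link graph until it has five. The inclusion matrix between the 2-subsets and 3-subsets of a 5-set is the adjacency matrix of the Petersen graph, which is invertible. Hence no triangle is changed.

*An induced 4-cycle $ABCD$ with $AC$ empty.* Let $\mathcal X$ be the set of pairs linked to both $A$ and $C$, so $|\mathcal X|\in\{2,3\}$. For $a\in A$ and $c\in C$, consider the members of $\mathcal X$ containing a common neighbor of $a$ and $c$. Replacing $c$ by the other node of $C$ gives the complementary set. This splitting of $\mathcal X$ determines the sign of $ABCD$.

The values of $\mathrm{cn}$ give the sizes of the two parts. This determines the splitting unless the sizes are $1$ and $2$, which requires five pairs. In that case let $X$ be the part of size one. Where $\mathrm{cn}(a,c)$ takes its smaller value, $\mathrm{ce}(a,c)$ is the sum of a term common to all variants, the number $w(A,C,X)$, and at most $\binom{10}2$ core edges. By typicality, this determines $X$.

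*An induced 4-cycle $ABCD$ with both diagonals complete.* Suppose it is changed. If there is a fifth pair $E$, we first arrange that neither $\{A,B,C,E\}$ nor $\{A,B,D,E\}$ spans a changed cycle.

Such a set can span one only if it induces a 4-cycle. So we may assume that $E$ is linked to opposite corners, say $A$ and $C$. Then $\{A,B,D,E\}$ is not a 4-cycle. If $E$ is linked to a third corner, name that corner $B$. Otherwise exactly one of $ABCE$ and $ADCE$ is changed, and we choose the names so that $ABCE$ is unchanged.

Take non-adjacent $a\in A$ and $b\in B$; the choice is unique up to the global swap. Split $\mathrm{ce}(a,b)$ according to the classes containing the ends of the counted edge. The term for $(C,D)$ is $1$ if $ABCD$ is negative and $0$ otherwise. Every other term is computed in a union of classes on which $G$ and $G'$ are isomorphic by a class-preserving map. So $\mathrm{ce}(a,b)$ differs in $G$ and $G'$, a contradiction. ∎

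**Lemma 4.** *Let $G$ be typical, with five pairs linked in a cycle $ABCDE$. Write $1$ for a complete diagonal and $0$ for an empty one, in the cyclic order $AC,CE,EB,BD,DA$. Then SPIS-SEG-WL identifies $G$ if and only if this cyclic word contains $101$.*

*Proof.* Up to isomorphism there is one other variant $G'$, obtained by changing any single link. Both graphs have diameter two.

Consider classes $X,Y$ that do not form an empty diagonal. The non-adjacent pairs of distinct nodes in $X\times Y$ form at most one orbit under the global swap. Each term of $\mathrm{cn}$ and $\mathrm{ce}$ involves at most four classes, and these span no cycle. So the profiles agree.

For an empty diagonal $AC$, obtain $G'$ by changing $DE$. This preserves $\mathrm{cn}(a,c)$. It changes $\mathrm{ce}(a,c)$ exactly when both $D$ and $E$ contain a common neighbor, that is, when $DA$ and $CE$ are complete. The two orbits in $A\times C$ have different values of $\mathrm{cn}$, so in this case the profiles differ. ∎

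*Proof of Theorem 1.* At defect at most two, the core has class sizes $(2)$, $(2,2)$ or $(3)$, or is empty. All variants are then isomorphic. With three pairs, WL fails exactly when the link graph is a triangle.

There are $(1+o(1))n^6/48$ choices of three pairs, $2^3$ choices of signs, and $2^3$ choices of edges inside the pairs. Lemmas 1 and 2 and equation (1) give
$$F_{\mathrm{WL}}(n)\sim\frac{n^6}{48}\cdot2^6\cdot2^{-15-3(n-6)}=\frac{32}3\,n^62^{-3n}.$$
The typical graphs counted here, and their variants, have diameter two. So *SPD* fails on them too. Since $F_{\mathit{SPD}}\le F_{\mathrm{WL}}$, the same formula holds for *SPD*.

For *SPIS*, Lemmas 1–4 reduce the count to pentagons whose word avoids $101$. These are the two constant words and the 15 words with a single run of one, two or three ones. Five pairs carry 12 pentagons, so
$$F_{\mathit{SPIS}}(n)\sim\frac{n^{10}}{2^5\,5!}\cdot12\cdot17\cdot2^{10}\cdot2^{-45-5(n-10)}=\frac{8704}5\,n^{10}2^{-5n}.\qquad∎$$

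### 4.3 Stronger Tests

Besides the distance, *SPIS* keeps only two numbers from $I(u,v)$. Keeping its entire isomorphism type would improve the exponent very little.

**Theorem 2.** *Every geodesic encoding has failure rate $\Omega((31/1024)^n)$. In particular, its failure rate exceeds $2^{-5.05n}$ for large $n$.*

*Proof.* Fix a pentagon of pairs with empty diagonals. Consider the extensions in which no outside node is adjacent to all five pairs. They form a fraction $\Theta(2^{-5n}(31/32)^n)$ of all graphs. This is exponentially larger than $2^{-6n}$, so the proof of Lemma 2 shows that almost all of them satisfy conditions 1 and 2 of typicality.

We compare the profiles of such a graph with those of its other variant. If $X$ and $Y$ are singletons, obtain the variant by changing a link at a pair not adjacent to $X$. Otherwise, by symmetry, $X=A$ and $Y$ is $A$, $B$, $C$ or a singleton. In this case change $DE$. In both cases $I(u,v)$ is unchanged for all $u\in X$ and $v\in Y$. So all profiles agree, and the test fails. ∎

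**Theorem 3.** *For each $k\ge2$ there are integers $a_k,b_k$ and a rational $\gamma_k>0$ such that*
$$F_{k\text{-WL}}(n)\sim\gamma_k\,n^{a_k}2^{-b_kn},\qquad k/2<b_k=O(k).$$

*Proof.* Color the classes of the core with distinct colors. Two variants are isomorphic exactly when their colored cores are. They are also $k$-WL-equivalent exactly when their colored cores are. In one direction, the classes are definable. In the other, a strategy in the bijective $k$-pebble game on the cores extends by the identity on the singletons.

Every colored graph equivalent to the core is isomorphic to the core of a variant. Thus $k$-WL identifies $G$ exactly when it identifies the colored core.

Consider equitably colored graphs without singleton classes that $k$-WL does not identify. Let $b_k$ be the least value of (nodes minus classes) among them, and let $a_k$ be the largest number of nodes attaining it. Cai, Fürer and Immerman [6] give such graphs with $O(k)$ nodes. Each has more than $k$ nodes, so $b_k>k/2$. Only finitely many attain $b_k$, and summing (1) over their placements gives the formula by Lemmas 1 and 2. ∎

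## 5 Failure Rates on Strongly Regular Graphs

Neither *SPD*-SEG-WL nor 3-WL distinguishes two strongly regular graphs with the same parameters. For *SPIS*, failures remain exponentially rare. A strongly regular graph is *primitive* if it and its complement are connected. We write $\log^*$ for the iterated natural logarithm.

**Theorem 4.** *Fix an integer $m\ge3$. There are $c,C>0$ such that the following holds for large $N$. Consider the isomorphism classes of primitive strongly regular graphs with given parameters, $N$ nodes and smallest eigenvalue $-m$.*

1. *On all but an $e^{-cN}$ fraction, SPIS-SEG-WL gives distinct labels to all nodes within $2\log^*N+4$ iterations. It identifies these graphs one iteration later.*
2. *For the parameters of the block graph of a Steiner triple system, every geodesic encoding fails on at least an $e^{-CN}$ fraction.*

The proof is in Appendix A. Almost all of these graphs acquire many label classes in the first iteration. From small classes we build sparse test sets, called *probes*. Nodes with equal labels must interact equally with every probe, which imposes a bilinear system on the graph. Counting its solutions shows that, outside an exponentially small family, the resolution of the partition grows from $K$ to $\exp(K^{1/100})$ in two iterations.

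## 6 Conclusion

We have determined how often the main shortest-path-based graph Transformers fail to identify their input. Distances leave the asymptotic failure rate of WL unchanged. The two additional counts in *SPIS* raise the exponent from three to five, close to the limit for geodesic encodings. They also make failure exponentially rare on strongly regular graphs with fixed smallest eigenvalue at most $-3$. Appendix B discusses what remains open.

## A Proof for Theorem 4

In this appendix $n$ is the number of points of a design, $k=\binom m2$, and $n$ is large in terms of all constants. Unless stated otherwise, $c$, $C$ and implicit constants depend only on $m$ and may change from line to line.

### A.1 From Graphs to Designs

We treat two settings on a set $V$ of $n$ points.

- In the *Steiner* setting, every pair of distinct points is admissible.
- In the *transversal* setting, $V$ is divided into $m$ equal groups, and a pair is admissible if its points lie in different groups.

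Let $\Omega$ be the set of *candidates*, the $m$-sets all of whose pairs are admissible. A *design* is a set of candidates, called *blocks*, that covers each admissible pair exactly once. It has $N=\Theta(n^2)$ blocks, with $N\le n^2$. Each point lies in between $n/m$ and $n$ blocks. The *block graph* joins intersecting blocks.

Neumaier's theorem [20, 21] says that all but finitely many primitive strongly regular graphs with smallest eigenvalue $-m$ are such block graphs. The parameters determine the setting and $n$. The points can be recovered as the maximal cliques of size greater than $m^2$. So each graph arises from at most $n!=e^{o(N)}$ designs, and it suffices to prove the theorem for a uniformly random design.

For admissible $n$, the number of designs is $((1+o(1))\,e^{1-k}|\Omega|/N)^N$. This is due to Keevash [12] in the Steiner setting, and to Keevash and Luria [13, 18] in the transversal setting; see [19, Theorem 1]. Hence
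$$\#\{\text{designs with ordered blocks}\}\ge|\Omega|^Ne^{-kN-o(N)}.\tag{2}$$
An event holds *overwhelmingly* if it fails with probability $e^{-\Omega(N)}$, where the constant may depend on all fixed parameters.

For disjoint blocks $u,v$ and any $m$-sets $x,y$, let $h(u,v;x,y)$ count the tuples of five distinct points with
$$a,b\in u,\qquad q,w\in v,\qquad a,p,q\in x,\qquad b,p,w\in y.$$
Let $\mathrm{cr}(u,v)$ be the sum of $h(u,v;x,y)$ over unordered pairs of blocks $x,y$. It counts the pairs of common neighbors that meet outside $u\cup v$. The number of pairs meeting inside $u\cup v$ is constant, so $\mathrm{ce}(u,v)-\mathrm{cr}(u,v)$ is constant. Put $\mathrm{cr}(u,v)=0$ when $u$ and $v$ intersect.

A *$t$-class* is a class of blocks with equal labels after $t$ iterations. For a set $S$ of blocks, let $\deg_S(p)$ count its blocks through $p$. If $S$ is a union of $t$-classes, the $(t+1)$-class of $u$ determines
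$$\sum_{v\in S}\mathrm{cr}(u,v),\qquad\text{the number of neighbors of $u$ in $S$},\qquad\sum_{p\in u}\deg_S(p).\tag{3}$$

A *triangle* is a set of three candidates that meet pairwise in single, distinct points. A *quadrilateral* is such a set of four. Let $\kappa(u)$ count the quadrilaterals of blocks containing $u$.

Choose distinct $a,b\in u$ and a point $p\notin u$ admissible with both. Then choose third points $q$ and $w$ on the blocks through $ap$ and $bp$, with $qw$ admissible. The number of choices depends only on the parameters. The block through $qw$ either avoids $u$ or completes a quadrilateral. Therefore
$$2\sum_v\mathrm{cr}(u,v)+6\kappa(u)\quad\text{depends only on the parameters.}\tag{4}$$
In particular, the 1-class of $u$ determines $\kappa(u)$.

### A.2 The First Iteration

A *box* $U_1\times\dots\times U_m$ is the set of candidates that can be listed as $(p_1,\dots,p_m)$ with $p_i\in U_i$. Its *density* is its size divided by $|\Omega|$.

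**Lemma 5.** *For each $j\ge0$ there is $c_j>0$ such that, for every $\eta>0$, overwhelmingly every box of density $\mu$ contains at least $(c_j\mu-\eta)N$ blocks with $\kappa\ge j$.*

*Proof.* There are at most $2^{mn}=e^{o(N)}$ boxes. If the lemma fails, then along a subsequence a single box $\mathcal B$ fails on an $e^{-o(N)}$ fraction of designs. Choose a design uniformly from this family and order its blocks uniformly as $Z_1,\dots,Z_N$. We show that the expected count is at least $(c_j\mu-o(1))N$, a contradiction.

*The next block is nearly uniform.* Let $\mathcal A_i$ be the set of candidates sharing no pair with $Z_1,\dots,Z_i$. In any design, all but an $O(1/n)$ fraction of candidates have their $k$ pairs in distinct blocks. Hence
$$\mathbb E|\mathcal A_i|\le|\Omega|\big((1-i/N)^k+O(1/n)\big).$$
Jensen's inequality and $\int_0^1\ln x^k\,dx=-k$ give
$$\sum_{i<N}\mathbb E\ln|\mathcal A_i|\le N\ln|\Omega|-kN+o(N).$$

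By (2), the entropy of the sequence is at least $N\ln|\Omega|-kN-o(N)$. The displayed sum minus this entropy is the total expected relative entropy of $Z_{i+1}$, given the past, from the uniform law on $\mathcal A_i$. Let $\tau_i$ be the expected total variation distance between these two laws. Pinsker's inequality gives $\sum_i\tau_i=o(N)$.

*Completions are plentiful.* Let $N/4\le i\le N/2$. Say that $z\in\mathcal A_i$ *completes* a candidate $u$ if $u$, $z$ and two of $Z_1,\dots,Z_i$ form a quadrilateral. Each $z$ forms $O(n)$ triangles with earlier blocks, so it completes $O(n^{m-2})$ candidates.

We claim that each $u$ has at least $cn^{m-2}$ completions with probability $1-O(1/n)$. Fix the design and three points $a,b,a'\in u$. For a point $p$, let $x$ and $y$ be the blocks through $ap$ and $bp$, and fix third points $q\in x$ and $w\in y$. In the transversal setting, take $p,q,w$ in the groups of $a',b,a$ respectively.

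For all but $O(1)$ choices of $p$, the candidates $u,x,y$ form a triangle. Extend $\{a',q,w\}$ to a candidate $z$ using points outside $u\cup x\cup y$. This gives $\Theta(n^{m-2})$ choices of $(p,z)$, and each $z$ occurs $O(1)$ times.

A choice is a completion if $x,y$ are among the first $i$ blocks and the blocks covering the pairs of $z$ are not. This has probability at least $c$. Each choice involves $O(1)$ blocks. Each block is involved in $O(n^{m-3})$ choices, since it fixes $p$ or an added point up to $O(1)$ possibilities. Choices involving disjoint sets of blocks have covariance $O(1/N)$. Chebyshev's inequality proves the claim.

*Accumulating quadrilaterals.* Let $f_j(i)|\Omega|$ be the expected number of $u\in\mathcal B\cap\mathcal A_i$ forming at least $j$ quadrilaterals with $Z_1,\dots,Z_i$. Then $f_0(i)\ge3^{-k}\mu$.

In one step, $u$ leaves $\mathcal A_i$ with probability at most $2k/N$. If $Z_{i+1}$ completes $u$, then $u$ stays and its count increases. Replacing the law of $Z_{i+1}$ by the uniform law in this last event, we obtain
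$$f_j(i+1)\ge\Big(1-\frac CN\Big)f_j(i)+\frac cNf_{j-1}(i)-\frac CN\Big(\tau_i+\frac1n\Big).$$
Induction on $j$ gives constants $c_j'>0$ such that $f_j(i)\ge c_j'\mu-o(1)$ for $N/2-N/2^{j+2}\le i\le N/2$. The block $Z_{i+1}$ lies in $\mathcal B$ and has $\kappa\ge j$ with probability at least $f_j(i)-\tau_i$. Summing over these $i$ finishes the proof. ∎

Call a design **$\eta$-uniform** if it satisfies the conclusion of Lemma 5 for $j=0$.

**Lemma 6.** *For every $\delta>0$ there is $j$ such that overwhelmingly at most $\delta N$ blocks have $\kappa\ge j$.*

*Proof.* Two blocks lie together in $O(1)$ quadrilaterals. So a block with $\kappa\ge j$ lies in $cj$ quadrilaterals that share no other block.

Put each block in a *base* independently with probability $1/2$. If more than $\delta N$ blocks have $\kappa\ge j$ and $j$ is large, some outcome leaves $\delta N/4$ blocks outside the base that each form $c'j$ quadrilaterals with base blocks.

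A base contains $O(n^3)$ triangles, and each extends to a quadrilateral in $O(n^{m-3})$ ways. Given the base, these blocks therefore come from an $O(1/j)$ fraction of $\Omega$. There are at most $3^N|\Omega|^N(C/j)^{\delta N/4}$ such ordered designs. Compare with (2). ∎

### A.3 A Bilinear System Has Few Solutions

**Lemma 7.** *For every $\alpha>0$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$ and large $n$. Let*
$$1\le\ell\le2\ln n,\qquad d=\lfloor n/\ell\rfloor,\qquad r=\lceil\ell/\varepsilon\rceil.$$
*Let $A,B,P,Q,W$ have at most $n$ elements, with $|Q|,|W|\ge\alpha n$. Let $R\subseteq A\times B$ have maximum degree at most $d$ and at least $\alpha dn$ edges. Give each $e\in R$ a set $P_e\subseteq P$ of size at least $\alpha n$ and a map $\chi_e:Q\times W\to\{0,\dots,r\}$ such that:*

*(a) for each $q$, at most $\varepsilon^2n$ elements $w$ have $\chi_e(q,w)\ne0$;*

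*(b) for each $j\ge1$ and each $W'\subseteq W$ of size at least $\varepsilon n$, all but at most $\varepsilon n$ elements $q$ have $\chi_e(q,w)=j$ for at least $n^{0.9}$ elements $w\in W'$.*

*Let $C_e(q,w)\in\mathbb F_2^r$ be the unit vector with index $\chi_e(q,w)$, or zero if that index is $0$. Let $\xi_{ap}\in Q$ and $\zeta_{bp}\in W$ be independent and uniform. Then, for arbitrary functions $f_e,g_e$,*
$$\Pr\Big[\sum_{p\in P_e}C_e(\xi_{ap},\zeta_{bp})=f_e(\xi)+g_e(\zeta)\ \text{ for all }e=ab\in R\Big]\le\varepsilon^{cn^2}.$$

*Proof.* Constants in this proof depend only on $\alpha$.

*Step 1: decoupling.* Let $\xi'$ be an independent copy of $\xi$. By Cauchy–Schwarz, the square of the probability is at most the probability that both $(\xi,\zeta)$ and $(\xi',\zeta)$ are solutions. Adding the two systems removes $g_e$.

For $b\in B$, form a matrix with $r$ rows for each neighbor $a$ of $b$, and with columns indexed by $P\times W$. In the rows of $a$, column $(p,w)$ equals
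$$C_{ab}(\xi_{ap},w)+C_{ab}(\xi'_{ap},w)$$
if $p\in P_{ab}$, and zero otherwise. Given $\xi$ and $\xi'$, the sum over $p$ of the columns $(p,\zeta_{bp})$ must take a prescribed value. Let $\varphi_b$ be the largest probability of any value.

Let $B'$ be the set of elements of degree at least $\alpha d/2$, so $|B'|\ge\alpha n/2$. The variables of each $a$ affect at most $d$ of the $\varphi_b$. Finner's generalized Hölder inequality [9] therefore bounds the squared probability by
$$\mathbb E\prod_{b\in B'}\varphi_b\le\prod_{b\in B'}(\mathbb E\varphi_b^d)^{1/d}.$$
It suffices to prove $\mathbb E\varphi_b^d\le\varepsilon^{cdn}$ for a fixed $b\in B'$.

Let $P_b$ consist of those $p$ that lie in $P_{ab}$ for at least an $\alpha/2$ fraction of the neighbors $a$. Then $|P_b|\ge\alpha n/2$. Put $L=\lceil\varepsilon^{-1/2}\rceil$. Call $p$ *rich* for a subspace if the subspace contains column $(p,w)$ for at least $2\varepsilon n$ values of $w$. Call the matrix *degenerate* if some subspace of dimension at most $Ln$ has at least $\alpha n/4$ rich elements in $P_b$.

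*Step 2: the non-degenerate case.* Generate each $\zeta_{bp}$ by making $L$ independent draws and then selecting one uniformly. Expose all draws in order and track the span of their columns.

Call $p$ *unlucky* if one of its columns falls in the current span while $p$ is not rich for that span. Given the draws for earlier elements, this has probability at most $2L\varepsilon/\alpha$.

If fewer than $\alpha n/8$ elements are unlucky, at least $\alpha n/8$ elements of $P_b$ are neither unlucky nor rich for the final span. Their drawn columns are jointly linearly independent. Given the other selections, the sum determines their selections. Hence
$$\varphi_b\le2^n(2L\varepsilon/\alpha)^{\alpha n/8}+L^{-\alpha n/8}\le\varepsilon^{cn}.$$

*Step 3: small witnesses.* Put $s=\lceil32L/\alpha^2\rceil$. A set $W^*\subseteq W$ of size at most $\sqrt n$ is a *witness* if the following holds for all $e$, all $j\ge1$ and all $q_0,\dots,q_s\in Q$. All but at most $\varepsilon n$ elements $q$ have some $w\in W^*$ with
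$$\chi_e(q,w)=j,\qquad\chi_e(q_0,w)=\dots=\chi_e(q_s,w)=0.$$

Every $W'$ of size at least $2\varepsilon n$ contains a witness. By (a), the conditions at $q_0,\dots,q_s$ exclude at most $(s+1)\varepsilon^2n\le\varepsilon n$ of its elements. By (b), we then need only hit polynomially many subsets of size at least $n^{0.9}$, and $\lfloor\sqrt n\rfloor$ random draws do so.

So a degenerate matrix has a set $P'\subseteq P_b$ of size at least $\alpha n/4$, and witnesses $W_p$ for $p\in P'$, such that the columns $(p,w)$ with $w\in W_p$ have rank at most $Ln$. There are $e^{O(n^{3/2}\ln n)}=e^{o(dn)}$ choices of these sets.

*Step 4: degeneracy is rare.* Fix these sets and $\xi'$, and keep only the chosen columns. Call a neighbor $a$ *useful* if $|P_{ab}\cap P'|\ge\alpha^2n/16$. Double counting gives at least $\alpha^3d/32$ useful neighbors.

Expose the neighbors in order. Call $a$ *deficient* if the earlier rows span a space $U$ of dimension at most $Ln$ and the $r$ rows of $a$ are dependent modulo $U$. If the final rank is at most $Ln$, at most $Ln/r\le\alpha^3d/64$ neighbors are not deficient. So at least $\alpha^3d/64$ useful neighbors are deficient.

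Fix a useful $a$, such a space $U$, and a non-empty set $J$ of its rows. Apart from a fixed summand, the component of their sum at $p\in P_{ab}\cap P'$ is $\psi_p(\xi_{ap})$. Here $\psi_p(q)$ is the indicator vector of $\{w\in W_p:\chi_{ab}(q,w)\in J\}$.

Order $P'$, and let $U_p$ be the space of $p$-components of vectors in $U$ whose earlier components vanish. Then $\sum_p\dim U_p\le Ln$. So at least $\alpha^2n/32$ elements $p\in P_{ab}\cap P'$ have $\dim U_p\le s$.

Given the earlier components, membership in $U$ confines $\psi_p(\xi_{ap})$ to a coset of $U_p$. The vectors $\psi_p(q)$ in this coset are spanned by $s+1$ of them, say those of $q_0,\dots,q_s$. Their supports lie in the union of these $s+1$ supports. Since $W_p$ is a witness, at most $\varepsilon n$ values of $q$ qualify.

Thus a useful neighbor is deficient with conditional probability at most $2^r(\varepsilon/\alpha)^{\alpha^2n/32}$. Degeneracy has probability at most
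$$e^{o(dn)}\,2^d\big(2^r(\varepsilon/\alpha)^{\alpha^2n/32}\big)^{\alpha^3d/64}\le\varepsilon^{cdn}.$$
Together with Step 2, this gives the required bound on $\mathbb E\varphi_b^d$. ∎

### A.4 Probes and Refinement

Put $\alpha_0=1/(12m^4)$. Choose $\varepsilon$ small in terms of $m$. Then choose $\eta$ small and $K_0$ large in terms of $\varepsilon$.

A family of blocks is *spread* if it contains at least $\alpha_0\varepsilon^3n^2$ blocks with at most $\varepsilon^3n$ of them through each point. Time $t$ is **$K$-fine** if the blocks in $t$-classes of size at least $N/K$ do not form a spread family.

In that case, take a maximal subfamily obeying the degree bound, and let $E$ be the set of saturated points. Then
$$|E|\le2m\alpha_0n,\quad\text{and fewer than $\alpha_0\varepsilon^3n^2$ blocks of these large classes avoid $E$.}\tag{5}$$

A *side pair* consists of disjoint sets $Q,W$ of at least $n/(4m)$ points each. In the transversal setting they must lie in two different groups.

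Time $t$ **has $r$ probes** if there are a side pair and disjoint unions of $t$-classes $S_1,\dots,S_r$ such that:

- their total size is at most $n^2/r^3$;
- each $S_j$ covers at least $2n^{1.9}$ pairs of $Q'\times W'$ whenever $Q'\subseteq Q$ and $W'\subseteq W$ have size at least $\varepsilon n$.

**Lemma 8.** *Let $K_0\le K\le N/2$. With probability at least $1-e^{-N}$, the following holds for all $t$. If the design is $\eta$-uniform and time $t$ has $\lceil\varepsilon^{-1}\ln K\rceil$ probes, then time $t+1$ is $K$-fine.*

*Proof.* Put $\ell=\ln K$, and define $d$ and $r$ as in Lemma 7. Take a design that violates the statement. We extract a system as in Lemma 7 with $\alpha$ depending only on $m$, and then count.

Delete from $Q$ the points lying in more than $\varepsilon^2n$ pairs covered by the probes. At most $m^2\varepsilon n$ points are deleted.

*Step 1: good pairs.* In the Steiner setting let $A_0=B_0=P_0=V$. In the transversal setting let them be the group of $W$, the group of $Q$, and a third group.

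Put $\eta'=\alpha_0\varepsilon^3/4$. Let $P'\subseteq P_0$ have size at least $\sigma n$, where $\sigma$ depends only on $m$. For all but $\eta'n$ points $a\in A_0$, there are at least $c\sigma n$ points $p\in P'$ such that the block through $ap$ has a third point in $Q$. Otherwise $\lceil\eta'n\rceil$ exceptional points form a set $A'$ for which the box $A'\times P'\times Q\times V^{m-3}$ violates $\eta$-uniformity.

Apply this with $P'=P_0$. For each non-exceptional $a$, apply it again to $B_0$, $W$ and the points $p$ just found. It follows that all but $2\eta'n^2$ pairs $(a,b)\in A_0\times B_0$ are *good*: for at least $cn$ points $p$, the blocks $x\supseteq\{a,p\}$ and $y\supseteq\{b,p\}$ have third points $q\in Q$ and $w\in W$.

*Step 2: rows and partners.* Since time $t+1$ is not $K$-fine, its large classes contain a subfamily as in the definition of spread. Choose a pair from $A_0\times B_0$ in each of its blocks. At least half of these pairs are good.

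Split the corresponding blocks greedily into $\lceil m\varepsilon^3n\rceil\ge d$ matchings and keep the $d$ largest. We obtain between $cdn$ and $dn$ blocks, called *rows*, with at most $d$ through each point.

Fix two blocks in each of the at most $K$ large classes. Give each row $u$ a *partner* $u'\ne u$ from the two fixed blocks of its class.

There are at least $cdn^2$ choices of a row $u$ and a point $p$ as in Step 1. Discard $O(1)$ points per row so that
$$u\cup u',\qquad\{p\},\qquad x\setminus\{a,p\},\qquad y\setminus\{b,p\}$$
are disjoint. Also discard the choices for which $x$ or $y$ lies in a probe. Each block occurs as $x$ or $y$ only $O(d)$ times, so this removes $O(\varepsilon^3dn^2)$ choices.

*Step 3: roles.* Give each point independently one of the eight roles $A,B,P,Q,W,J,J_X,J_Y$, uniformly at random. A choice $(u,p)$ *survives* if:

- $a,b,p,q,w$ have roles $A,B,P,Q,W$ respectively;
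- the other points of $x$ have role $J_X$, and those of $y$ have role $J_Y$;
- the other points of $u\cup u'$ have role $J$.

This has probability at least $8^{-4m}$. So for some assignment, and some $\alpha$ depending only on $m$, at least $\alpha dn$ rows have at least $\alpha n$ surviving choices. Keep only these rows, and let $R$ be their pairs $(a,b)$. Let $X$ and $Y$ be the sets of blocks $x$ and $y$ in their surviving choices.

Restrict $Q$ and $W$ to the points having those roles. They retain at least $\alpha n$ points each, since distinct blocks through $a$, or through $b$, share no other point.

For the row $u$ with pair $e=ab$, let $P_e$ contain every $p$ of role $P$ such that $ap$ is covered by $X$ and $bp$ by $Y$. Put $\chi_e(q,w)=j$ if the block through $qw$ lies in $S_j$ and avoids $u$, and put $\chi_e(q,w)=0$ otherwise.

Condition (a) holds by the initial deletion. For each $q$, avoiding $u$ excludes at most $m^2$ values of $w$. So a violation of (b) would give sets $Q',W'$ with fewer than $2n^{1.9}$ covered pairs, and (b) holds as well.

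*Step 4: the equations.* Order the blocks arbitrarily. Erase the point of role $Q$ from each block of $X$, and the point of role $W$ from each block of $Y$. Regard the erased points as variables $\xi_{ap}$ and $\zeta_{bp}$. Rows, partners and probe blocks are untouched.

By (3), every row satisfies
$$\sum_{v\in S_j}\mathrm{cr}(u,v)=\sum_{v\in S_j}\mathrm{cr}(u',v)\qquad(1\le j\le r).\tag{6}$$
Summing $h$ over pairs of positions defines both sides for every value of the variables.

A term can depend on both $\xi$ and $\zeta$ only if it uses some $x\in X$ and some $y\in Y$. Such terms vanish for $u'$, which has at most one point of role other than $J$. For $u$, the roles force $x\cap u=\{a\}$, $y\cap u=\{b\}$ and $x\cap y=\{p\}$ with $p\in P_e$. Among the tuples counted by $h$, only the one with $(q,w)=(\xi_{ap},\zeta_{bp})$ involves both kinds of variable. Modulo two, (6) is therefore a system as in Lemma 7.

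*Step 5: counting.* Record the roles, the sets $Q,W$, the positions of $X$, $Y$, the rows and each probe, and the position of each row's partner. The probes cost at most $2^Nr^{n^2/r^3}$ choices, and the partners at most $2^N(2K)^{dn}$. So there are $e^{O(n^2)}$ records, with a constant independent of $\varepsilon$ and $K$.

For each record there are at most $n^{mN}=e^{O(n^2)}|\Omega|^N$ ways to specify all points, erased or not. The record and the unerased points determine the system. Whenever they come from a violating design, Lemma 7 shows that at most an $\varepsilon^{cn^2}$ fraction of the values of the erased points solve it.

So at most $e^{O(n^2)}\varepsilon^{cn^2}|\Omega|^N$ ordered designs violate the statement. By (2), their proportion is below $e^{-N}$ when $\varepsilon$ is small. ∎

**Lemma 9.** *Suppose the design is $\eta$-uniform and time $t$ is $K$-fine, where $K_0\le K\le N/2$. Then time $t+1$ has $r$ probes whenever $2\le r\le\min(K^{1/50},\ln^2n)$.*

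*Proof.* Put $\lambda=K^{-1/2}$, and call a $t$-class *small* if its size is below $N/K$. Call a point $q$ *heavy* if $\deg_S(q)\ge\lambda n$ for some small class $S$. Fix such a class, and let $D_q$ be the set of points with $\deg_S\ge\lambda n/m$. Then $|D_q|\le m^2\lambda n$.

Choose a side pair avoiding the set $E$ of (5), whose points are either all heavy or all non-heavy. In the Steiner setting, split the majority type in half. In the transversal setting, use two groups with the same majority type outside $E$.

Call $(q,w)\in Q\times W$ *light* if the $(t+1)$-class of its block has at most $m^2\lambda n$ blocks through each of $q$ and $w$. We claim that $Q'\times W'$ contains at least $c\varepsilon^2n^2$ light pairs whenever $|Q'|,|W'|\ge\varepsilon n$.

If no point of the side pair is heavy, every pair covered by a small class is light. The claim follows from (5) and uniformity, applied to the box $Q'\times W'\times(V\setminus E)^{m-2}$.

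If all its points are heavy, the third quantity in (3) shows that every block in the $(t+1)$-class of the block through $qw$ meets $D_q$. When $w\notin D_q$, at most $|D_q|$ such blocks pass through $w$. Thus a pair is light unless $w\in D_q$ or $q\in D_w$. This excludes $O(\lambda n^2)$ pairs and proves the claim.

Independently put each $(t+1)$-class in $S_j$ with probability $\delta=r^{-5}$ for each $j$, and in no probe otherwise. The total size is at most $n^2/r^3$ with probability at least $1/2$.

For a light pair, let $\Delta_j(q,w)$ be the indicator that $S_j$ covers it, minus $\delta$. For other pairs put $\Delta_j(q,w)=0$. Consider the non-negative sum
$$T_j=\sum_{q,q',w,w'}\Delta_j(q,w)\Delta_j(q,w')\Delta_j(q',w)\Delta_j(q',w').$$
A term has mean zero unless all four pairs are light and the class of $qw$ occurs again among the other three. Hence $\mathbb ET_j=O(\lambda n^4)$. With probability at least $3/4$, every $T_j$ is $O(r\lambda n^4)$.

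Fix an outcome with both properties. Two applications of Cauchy–Schwarz give
$$\Big|\sum_{Q'\times W'}\Delta_j\Big|\le nT_j^{1/4}=O\big((r\lambda)^{1/4}n^2\big)=O(K^{-1/50}\delta n^2).$$
So $S_j$ covers at least $c\varepsilon^2\delta n^2/2\ge2n^{1.9}$ pairs of $Q'\times W'$. ∎

**Lemma 10.** *If time $t$ is $N/2$-fine, all labels at time $t+2$ are distinct.*

*Proof.* By (5), at most $3m\alpha_0n^2$ blocks lie in non-singleton $t$-classes. Call a point *pinned* if it lies in at least $m+2$ blocks that form singleton classes. Every other point lies in at least $n/(2m)$ non-singleton blocks. So at most $6m^3\alpha_0n=n/(2m)$ points are unpinned.

Let $u$ contain a pinned point $p$, and let $u'$ have the same label at time $t+1$. By (3), $u'$ meets $m+1$ blocks through $p$, which forces $p\in u'$. Hence every block with two pinned points is a singleton at time $t+1$.

Through any point there are at least $n/(2m)$ blocks whose other points are all pinned. Since $m\ge3$, every point is pinned at time $t+1$. Repeating the argument proves the lemma. ∎

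### A.5 Completing the Proof

*Part 1.* Put $r=\lceil\varepsilon^{-1}\ln K_0\rceil$ and fix a side pair. By Lemma 6, choose $j_1$ so that overwhelmingly at most $n^2/r^3$ blocks have $\kappa\ge j_1$.

Given $j_i$, Lemma 5 provides $\delta_i>0$ such that overwhelmingly every box $Q'\times W'\times V^{m-2}$ with $|Q'|,|W'|\ge\varepsilon n$ contains $2\delta_iN$ blocks with $\kappa\ge j_i$. Choose $j_{i+1}>j_i$ so that overwhelmingly at most $\delta_iN$ blocks have $\kappa\ge j_{i+1}$. By (4), the sets
$$S_i=\{u:j_i\le\kappa(u)<j_{i+1}\},\qquad1\le i\le r,$$
are probes at time 1.

Define $K_{s+1}=\min(N/2,\exp(K_s^{1/100}))$. Until the cap is reached, $K_{s+1}^{1/200}\ge\exp(K_s^{1/200})$. So $K_s=N/2$ for $s=\log^*N$.

Overwhelmingly, the design is $\eta$-uniform, has the probes above, and satisfies Lemma 8 for all these $K_s$. Then time 2 is $K_0$-fine. By Lemmas 9 and 8, time $2s+2$ is $K_s$-fine for every $s\le\log^*N$. Lemma 10 gives distinct labels at time $2\log^*N+4$.

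The next iteration records which of these labels are adjacent, and so determines the graph.

*Part 2.* Kwan, Sah, Sawhney and Simkin [16, Theorem 1.3] show that at least $(cn)^{n^2/6}$ Steiner triple systems contain no $j-2$ blocks on $j$ points for $4\le j\le8$. There are at most $|\Omega|^N/N!\le(en)^N$ systems in all, so these form an $e^{-O(N)}$ fraction.

Such a system has no quadrilateral. It also has $\mathrm{cr}(u,v)\le1$ throughout, since two crossings would give five blocks on seven points or six blocks on at most eight points.

For disjoint $u,v$, the common neighbors induce a $3\times3$ rook graph with $\mathrm{cr}(u,v)$ additional edges. The automorphisms of the rook graph are transitive on its non-edges. So $\mathrm{cr}(u,v)$ determines the marked isomorphism type of $I(u,v)$.

By (4), every block of every such system sees each type equally often. Under any geodesic encoding, the labels therefore remain constant and agree across all these graphs. They fall into more than one isomorphism class, so none is identified. ∎

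## B Limitations

Our results are asymptotic and concern expressive power rather than training. Theorems 1–3 use the uniform distribution on graphs with a fixed node set, and sparse distributions may rank the encodings differently. They count unidentified graphs, whereas the experiments of [27] count unresolved pairs.

In Theorem 4, the constant in the exponent is not determined, and the lower bound is proved only for Steiner triple systems. We do not know whether a constant number of iterations achieves the same rate.
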